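# An information bound for high dimensional moment restriction models with sub-Gaussian regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moment restriction models in which $p$ regressors enter only through a linear index are considered. Let $\Delta$ be one plus the mutual information between these regressors and the other variables in the moment function. Suppose that the regressors are sub-Gaussian and that the index has bounded variance and an independent normal component. Around every such design, the minimax squared error for the coefficients is shown to be at least of order $\min\{1,p^2/(n\Delta)\}$, whatever the number and form of the restrictions. In an explicit family of designs, sieve GMM attains this order whenever it tends to zero. If the other variables have fixed dimension, bounded absolute means and a bounded conditional density, the condition $p^2=o(n)$, used by Dong, Gao and Linton for normality, is thus necessary even for uniform consistency. For binary regressors and $t$-sparse perturbations the lower bound is $tp\log(ep/t)/(n\Delta)$, as long as this is at most $1/\log n$, and it is attained in the same family.

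*Key words:* Generalized method of moments, high dimensional models, minimax lower bound, mutual information, sparsity

*JEL classification:* C13, C14, C26, C55

## 1 Introduction and examples

We ask how many coefficients can be estimated from moment restrictions on a linear index. Dong, Gao and Linton [7] study the model

$$\mathbb E[m(V,U,g(Z))]=0,\qquad U=T+\alpha^\intercal X. \tag{1.1}$$

Here $m$ is a known $q$-vector of functions, $g$ is an unknown function and $\alpha\in\mathbb R^p$. We have singled out one scalar regressor $T$ and treat its coefficient as known and equal to one, which can only make estimation easier. The vector $V$ holds the outcome and the instruments. In [7], $p$ and $q$ diverge while $V$ and $Z$ keep a finite dimension. Normality of a sieve GMM estimator is obtained there under conditions that include $p^2=o(n)$, and a penalised version allows $p$ to grow exponentially.

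One may hope to relax $p^2=o(n)$ by bias correction, or by adding nonlinear moments. We show that there is little room for either. Put

$$\Delta=1+I(X;V,Z),$$

where $I$ denotes mutual information. Assume that $X$ is sub-Gaussian and that $U$ has bounded variance and an independent normal component. Then, for every design and every $m$, no estimator has squared error of smaller order than

$$\min\Big\{1,\frac{p^2}{n\Delta}\Big\} \tag{1.2}$$

uniformly over a neighbourhood in which the laws of $(V,Z,X)$ and of $(V,Z,U)$ are held fixed. The number $q$ of moments does not appear.

When $(V,Z)$ has fixed dimension and bounded absolute means, a bounded conditional density given $X$ yields $\Delta=O(1)$. A density bounded by a power of $n$ yields $\Delta=O(\log n)$. Uniform consistency then requires $p^2=o(n)$ and $p^2=o(n\log n)$, respectively. We construct designs in which these conditions are also sufficient.

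The following examples indicate the scope of the bound.

**Example 1.1** (Technical instruments): Let $Y=U+g(Z)+\varepsilon$ with $\mathbb E[\varepsilon|W]=0$ and $V=(Y,W)$. Multiplying the residual by many functions of a scalar $W$ meets the order condition for any $p$. The bound holds however these functions are chosen.

**Example 1.2** (Nonlinear and nonsmooth residuals): The residual may instead be $Y-F(U+g(Z))$ for a known $F$, or $1\{Y\le U+g(Z)\}-1/2$. Our minimax bounds need no smoothness of $m$.

**Example 1.3** (Independent instruments): One may require $\varepsilon$ to be independent of $W$, or even specify its law. This gives infinitely many restrictions. They concern only the law of $(V,Z,U)$, so they are covered too.

The bound is of interest when $X$ is not part of $V$. If all regressors serve as their own instruments, as in the likelihood example of [7], then $\Delta$ can be of order $p$, or infinite, and there is no such barrier.

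Several papers show that a low dimensional instrument can identify many coefficients. See Caetano and Escanciano [4], Pfister and Peters [10] for sparse effects, and Saengkyongam et al. [14] for independence restrictions. Our question is how accurate estimation can then be.

For linear restrictions part of the answer is familiar. A square-integrability condition on the joint density makes the conditional expectation operator Hilbert–Schmidt, so its singular values decay (Darolles et al. [6]). Chen and Reiss [5] derive minimax rates from an assumed degree of ill-posedness, and Breunig et al. [3] allow ill-posedness in high dimensional linear models. Lin et al. [9] pass beyond $p^2=o(n)$ for Z-estimators by the jackknife, assuming a well conditioned Jacobian. We assume no degree of ill-posedness. We know of no earlier bound of order (1.2) that covers all nonlinear restrictions of the form (1.1).

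Our arguments draw on two other literatures. The rate $p^2/(nb)$ is known when each observation must be compressed to $b$ bits (Zhang et al. [16]; Han et al. [8]). Barnes and Özgür [1] bound Fisher information by mutual information, and our Lemma A.1 uses an argument of the kind in Russo and Zou [13]. In our problem the whole of $X$ is observed, so the task is to construct nearly indistinguishable laws that satisfy every restriction exactly. For this we adapt the approach of Reeves [11] to random projections: add noise, compute with two independent copies, and apply the transportation inequality of Talagrand [15]. We choose the noise so that the average law of the projection is exactly normal, which gives the sharp order.

Section 2 sets up the problem. Section 3 gives the lower bounds, Section 4 attains them, Section 5 treats sparsity and Section 6 concludes. Lemmas and proofs are in Appendices A and B.

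Throughout, $\|\cdot\|$ is the Euclidean or $L^2$ norm and $\|\cdot\|_{\rm op}$ the operator norm. The $j$-th coordinate of $X$ is $X^{(j)}$, the $j$-th unit vector is $\iota_j$, and $\phi$ is the standard normal density. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathbb E_n$ for a sample mean.

## 2 The estimation problem

We observe $n\ge2$ independent copies of $(V,Z,T,X)$. A *design* is a law $P$ of this vector together with a pair $(\alpha,g)$ satisfying (1.1). It may change with $n$.

**Assumption 2.1** *The quantity $\Delta$ is finite, and there are $K,\sigma>0$ such that:*

*(a) $\mathbb E\exp\{(u^\intercal X)^2/K^2\}\le2$ for every unit vector $u$;*

*(b) $\operatorname{Var}(U)\le K^2$;*

*(c) on a possibly enlarged probability space, $U=U_0+\sigma\eta$, where $\eta\sim N(0,1)$ is independent of $(V,Z,X,U_0)$.*

Below, $c$ and $C$ denote positive constants that depend only on $(K,\sigma)$.

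Part (a) allows discrete and dependent coordinates. Part (c) is compatible with the outcome being in $V$. Let $Y$ be any function of $U+g(Z)+\varepsilon$. Suppose that $T=T_0+\xi$ and $\varepsilon=\varepsilon_0+\xi'$, where $\xi,\xi'$ are independent $N(0,2\sigma^2)$ variables, independent of $(T_0,\varepsilon_0,W,Z,X)$. The outcome depends on them only through $\xi+\xi'$, so (c) holds with $\sigma\eta=(\xi-\xi')/2$.

Neither (a) nor (c) can be omitted. If $V$ contains $U$ without noise and $X$ has a density, then $p$ observations determine $\alpha$. If $W$ is uniform on $\{1,\dots,p\}$ and $X=\sqrt p\,\iota_W$, then $\Delta=1+\log p$. Yet in a linear model with $p\log p=o(n)$, cell means give squared error of order $p/n$.

To bound $\Delta$, let $(V,Z)$ have $d$ distinct coordinates, each real or integer valued and with absolute mean at most $K$. Suppose that its conditional density given $X$, relative to a product of Lebesgue and counting measures, is at most $L\ge1$. Mutual information is at most the mean divergence of the conditional law from any fixed law. Taking the fixed density proportional to $\exp(-\sum_j|v_j|)$ gives

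$$\Delta\le1+\log L+d(K+\log3). \tag{2.1}$$

We define the neighbourhood $\mathcal N(P)$ as the set of pairs $(Q,a)$, with $Q$ a law of $(V,Z,T,X)$ and $\|a-\alpha\|\le1$, such that:

(i) $(V,Z,X)$ has the same law under $Q$ as under $P$;

(ii) the law of $(V,Z,T+a^\intercal X)$ under $Q$ is the law of $(V,Z,U)$ under $P$;

(iii) under $Q$, the index $T+a^\intercal X$ satisfies Assumption 2.1(c) with $\sigma/\sqrt3$ in place of $\sigma$.

By (ii), every restriction (1.1) that holds at $(\alpha,g)$ under $P$ holds at $(a,g)$ under $Q$. By (i), the relation between $X$ and the instruments is unchanged. In Example 1.1, for instance, all members share the same Jacobian and the same covariance matrix of the moments. Thus our bounds do not come from admitting weaker instruments.

## 3 Lower bounds

### 3.1 Consistency

In the next theorem the estimator may depend on $P$, $\alpha$, $g$ and $m$, as well as on the sample.

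**Theorem 3.1** (Minimax bound). *Let Assumption 2.1 hold, and let $\mathscr L$ be an $r\times p$ matrix with orthonormal rows. For every estimator $\widehat L$ there is $(Q,a)\in\mathcal N(P)$, with $a-\alpha$ in the row space of $\mathscr L$, such that*

$$Q^n\left(\|\widehat L-\mathscr La\|^2\ge c\min\Big\{1,\frac{r^2}{n\Delta}\Big\}\right)\ge\frac12 .$$

Taking $\mathscr L=I_p$ gives (1.2). Together with (2.1), this has the following consequence.

**Corollary 3.1.** *Consider designs satisfying Assumption 2.1 and the conditions for (2.1), with $K,\sigma,d$ fixed and $L=L_n$. If some estimator is consistent in Euclidean norm uniformly over $\mathcal N(P)$, then $p^2=o(n\log(eL_n))$.*

The consistency theorem of [7] has no condition on $p^2/n$. It assumes instead that the population criterion is bounded away from zero at any fixed distance from the truth. The next result limits that bound on the neighbourhood.

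**Proposition 3.1.** *Let Assumption 2.1 hold, and suppose that $q^{-1/2}\|m(v,u,w)-m(v,u',w)\|\le A(v)|u-u'|$. Then there are $(Q,a)\in\mathcal N(P)$ and $a'$ with $c\le\|a'-a\|\le2$ such that*

$$q^{-1}\|\mathbb E_Q\,m(V,T+a'^\intercal X,g(Z))\|^2\le C\,\mathbb E[A(V)^2]\,\Delta/p .$$

### 3.2 Covariance matrix of the GMM estimator

For GMM the obstruction is visible at $P$ itself. Let $\Phi_k(Z)$ be the vector of sieve functions for $g$. With $m$ and its derivatives evaluated at $(V,U,g(Z))$, put

$$\Xi=\mathbb E[mm^\intercal],\qquad \Psi_1=\mathbb E[X\,\partial_um^\intercal],\qquad \Psi=\begin{pmatrix}\Psi_1\\ \mathbb E[\Phi_k(Z)\,\partial_wm^\intercal]\end{pmatrix}.$$

For a positive definite weight matrix $\Omega$, the covariance matrix that [7] assigns to $\sqrt n\,\mathscr L(\widehat\alpha-\alpha)$ is

$$\Sigma_{\mathscr L}=(\mathscr L,0)(\Psi\Omega\Psi^\intercal)^{-1}\Psi\Omega\Xi\Omega\Psi^\intercal(\Psi\Omega\Psi^\intercal)^{-1}(\mathscr L,0)^\intercal .$$

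**Proposition 3.2.** *Let Assumption 2.1 hold. Suppose that $m$ is continuously differentiable in $u$, that $m$ and $\partial_um$ are square integrable, that $\Xi$ is nonsingular, and that $\Psi$ exists and has full row rank. Then, for every $\Omega$ and every $\mathscr L$ as in Theorem 3.1,*

$$\operatorname{tr}(\Psi_1\Xi^{-1}\Psi_1^\intercal)\le C\Delta,\qquad \operatorname{tr}\Sigma_{\mathscr L}\ge c\,r^2/\Delta .$$

Hence at most $O(\Delta)$ orthonormal contrasts can have uniformly bounded variance under the $\sqrt n$ scaling. Also, a Jacobian with singular values bounded below and a bounded $\Xi$, as in [9], can occur together only if $\Delta$ is at least of order $p$.

## 4 Attaining the bound

Fix an integer $1\le b\le p$, a vector $\alpha$ with $\|\alpha\|\le1$, and a function $g\in L^2[0,1]$ that does not vary with $n$. Let $X$ be uniform on $\{-1,1\}^p$, $J$ uniform on $\{1,\dots,p\}$, $Z$ uniform on $[0,1]$, and $T,\varepsilon$ standard normal, all independent. Put

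$$Y=T+\alpha^\intercal X+g(Z)+\varepsilon .$$

As in distributed estimation, the instrument reveals $b$ coordinates. It records $J$ and the values $X^{(j)}$ for $j$ in $\mathcal B=\{J,\dots,J+b-1\}$, taken modulo $p$. We code the $p2^b$ possible records by equal subintervals of $[0,1]$ and draw the scalar $W$ uniformly from the appropriate one. Let $V=(Y,W,Z)$, and call this design $P_b$.

Assumption 2.1 holds with $K=2$ and $\sigma^2=1/2$. The conditional density of $V$ given $X$ is at most $2^b$. Moreover, $I(X;W)=b\log2$, and adding $(Y,Z)$ contributes at most $\frac12\log(1+\|\alpha\|^2/2)$. Thus $\Delta\asymp b$.

Let $\lambda=b/p$ and $\psi(W)=\lambda^{-1/2}\mathbb E[X|W]$. Let $\Phi_k$ contain the first $k$ functions of the cosine basis, and write $g=\beta^\intercal\Phi_k+\gamma_k$ for the orthogonal decomposition. With $\mathbf h=(\psi(W)^\intercal,\Phi_k(Z)^\intercal)^\intercal$, the estimator $(\widehat\alpha,\widehat\beta)$ of [7] minimises

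$$\big\|\mathbb E_n\big[\mathbf h\,(Y-T-\mathbf a^\intercal X-\mathbf b^\intercal\Phi_k(Z))\big]\big\|^2$$

over $\|\mathbf a\|\le B_{1n}$ and $\|\mathbf b\|\le B_{2n}$, where both radii diverge. Put $\widehat g=\widehat\beta^\intercal\Phi_k$.

**Theorem 4.1** (Attainment). *Suppose that $1\le k\le p$ and $p(k+p/b)=o(n)$. Then, uniformly over $(Q,a)\in\mathcal N(P_b)$,*

$$\|\widehat\alpha-a\|^2=O_P\Big(\frac{p^2}{nb}\Big),\qquad \|\widehat g-g\|^2=O_P\Big(\frac pn\Big)+\|\gamma_k\|^2 .$$

*If also $p\|\gamma_k\|^2\to0$, and $\mathscr L$ has a fixed number $r$ of orthonormal rows, then under $P_b$*

$$\sqrt{nb/p}\;\mathscr L(\widehat\alpha-\alpha)\xrightarrow{d}N(0,I_r).$$

For bounded or sufficiently slowly growing $k$, the growth condition is just $p^2=o(nb)$. The choices $b=1$ and $b=\lceil\log_2n\rceil$ show that Corollary 3.1 is sharp for bounded and for polynomially bounded densities. Other designs may be less informative than $P_b$. The two theorems determine the best order available at a given value of $\Delta$.

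## 5 Sparsity and model selection

### 5.1 Detecting one coefficient

The first result applies to every design covered by Theorem 3.1.

**Theorem 5.1** (An undetectable coefficient). *Let Assumption 2.1 hold, and let $\mathcal J$ be a set of $N\ge1$ coordinates. There are $j\in\mathcal J$ and members $(Q_0,\alpha)$ and $(Q_1,\alpha+\rho\iota_j)$ of $\mathcal N(P)$, with*

$$\rho=c\min\Big\{\frac1{\log n},\sqrt{\frac N{n\Delta}}\Big\},$$

*such that the two error probabilities of every test between $Q_0^n$ and $Q_1^n$ sum to at least $3/4$.*

Take $\mathcal J$ to be the set of zero coefficients of $\alpha$. If $N\ge n\Delta$, no procedure can reliably decide whether one further coefficient of size $c/\log n$ is present.

The oracle property in [7] concerns a local minimiser at a given design. Theorem 5.1 shows that it has no uniform counterpart with exponentially many irrelevant regressors and polynomially small signals, when Assumption 2.1 holds and $\Delta$ grows at most polynomially.

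### 5.2 The rate for binary regressors

Let $\mathcal N_t(P)$ consist of the members of $\mathcal N(P)$ for which $a-\alpha$ has at most $t$ nonzero entries, where $1\le t\le p$.

**Theorem 5.2** (Sparse rate). *(i) Let Assumption 2.1 hold with $X\in\{-1,1\}^p$. For every estimator $\widehat a$ there is $(Q,a)\in\mathcal N_t(P)$ such that*

$$Q^n\left(\|\widehat a-a\|^2\ge c\min\Big\{\frac1{\log n},\frac{tp\log(ep/t)}{n\Delta}\Big\}\right)\ge\frac12 .$$

*(ii) Take the design $P_b$ with $\alpha=0$ and $|g|\le1$. Let $\widehat a$ keep the $t$ entries of $\lambda^{-1/2}\mathbb E_n[\psi(W)(Y-T)]$ that are largest in absolute value, and set the others to zero. If $tp\log(ep/t)=o(nb)$, then, uniformly over $\mathcal N_t(P_b)$,*

$$\|\widehat a-a\|^2=O_P\Big(\frac{tp\log(ep/t)}{nb}\Big).$$

The usual sparse regression rate $t\log(ep/t)/n$ is therefore multiplied by $p/\Delta$, as is the dense rate $p/n$. The two parts match when the resulting rate is at most $1/\log n$. We do not claim sharpness above that level.

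## 6 Conclusion

Under Assumption 2.1, the accuracy available from restrictions on a linear index is limited by the mutual information between the regressors and the other variables. Neither additional moments of the form (1.1) nor bias correction can overcome this limit. With instruments of fixed dimension and bounded conditional density, the growth condition $p^2=o(n)$ cannot be relaxed for uniform consistency. With polynomially bounded density it can be relaxed by a factor $\log n$ in favourable designs, and by no more.

## A Lemmas

Assumption 2.1 is in force in Lemmas A.1 and A.2. Put $s=\sigma/\sqrt3$ and split $\sigma\eta=s\eta_1+\sqrt2s\eta_2$, where $\eta_1,\eta_2$ are independent standard normals, independent of $(V,Z,X,U_0)$. Define

$$U_1=U_0+s\eta_1,\qquad S=(V,Z,U_1),\qquad \mu=\mathbb E[X|S],\qquad M=\mathbb E[XX^\intercal|S].$$

Then $U=U_1+\sqrt2s\eta_2$, with $\eta_2$ independent of $(S,X)$.

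**Lemma A.1.** *We have $\|\mu\|^2\le\|M\|_{\rm op}$ and $\mathbb E\|M\|_{\rm op}\le C\Delta$.*

*Proof.* The first claim follows from $\mu\mu^\intercal\preceq M$. For the second, recall the entropy inequality $\int f\,d\nu'\le\mathrm{KL}(\nu'\|\nu)+\log\int e^f d\nu$. For each value of $S$ and every unit vector $u$, it gives

$$u^\intercal Mu/K^2\le\mathrm{KL}(P_{X|S}\|P_X)+\log2 .$$

Taking the supremum over $u$ and then expectations, $\mathbb E\|M\|_{\rm op}\le K^2\{I(X;S)+\log2\}$. By the chain rule, data processing and the capacity bound for a Gaussian channel,

$$I(X;S)-I(X;V,Z)\le I(X,V,Z;U_1)\le I(U_0;U_1)\le\tfrac12\log(1+K^2/s^2).\qquad\square$$

The next lemma constructs members of $\mathcal N(P)$. Let $H$ and $\zeta$ be real random variables defined jointly with $(S,X)$. Suppose that $\zeta$ has conditional density $f(\cdot|S)$ and distribution function $F(\cdot|S)$, and put

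$$\chi^2(S)=\int\frac{f(z|S)^2}{\phi(z)}\,dz-1 .$$

Let $G$ be the standard normal quantile of $F(\zeta|S)$, and let $\eta'$ be a standard normal independent of all these variables. For $\delta\in\mathbb R^p$ put $a_\delta=\alpha+s\delta$ and

$$T_\delta=U_1+sG+s\eta'-a_\delta^\intercal X,\qquad T_*=U_1+sH+s\eta'-\alpha^\intercal X .$$

Let $Q_\delta$ and $Q_*$ be the laws of $(V,Z,T_\delta,X)$ and $(V,Z,T_*,X)$. The law $Q_*$ involves neither $\delta$ nor $\zeta$.

**Lemma A.2.** *If $\|s\delta\|\le1$, then $(Q_\delta,a_\delta)\in\mathcal N(P)$. For every $\delta$,*

$$\mathrm{KL}(Q_\delta\|Q_*)\le\frac{\mathbb E(T_\delta-T_*)^2}{2s^2}\le2\,\mathbb E\chi^2(S)+\mathbb E(\zeta-H-\delta^\intercal X)^2 .$$

*Proof.* Given $S$, the variable $G$ is standard normal. The index $T_\delta+a_\delta^\intercal X$ is thus $U_1$ plus an $N(0,2s^2)$ variable independent of $S$, which proves (ii). Property (i) is immediate, and $s\eta'$ is the component required in (iii).

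Given $(S,X,H,G)$, both $T_\delta$ and $T_*$ are normal with variance $s^2$. The first inequality follows from the formula for the divergence between normal laws and from data processing.

Talagrand's inequality [15] states that $W_2^2(\nu,N(0,1))\le2\,\mathrm{KL}(\nu\|N(0,1))$ for every law $\nu$, where $W_2$ is the quadratic Wasserstein distance. On the line the quantile coupling attains $W_2$, and the divergence is at most the chi-squared distance. Hence $\mathbb E[(G-\zeta)^2|S]\le2\chi^2(S)$. It remains to use

$$(T_\delta-T_*)/s=(G-\zeta)+(\zeta-H-\delta^\intercal X).\qquad\square$$

**Lemma A.3** (Fano's inequality). *Let $\theta$ be a random vector with $\sup_v\Pr(\|\theta-v\|^2\le\rho^2)\le e^{-\kappa}$. Given $\theta$, draw a sample from $Q_\theta^n$. For every estimator $\widehat\theta$ and every law $Q_*$,*

$$\Pr(\|\widehat\theta-\theta\|^2\le\rho^2)\le\{n\,\mathbb E_\theta\mathrm{KL}(Q_\theta\|Q_*)+\log2\}/\kappa .$$

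*Proof.* Call the probability on the left $x$. If the sample is instead drawn from $Q_*^n$, independently of $\theta$, the same event has probability at most $e^{-\kappa}$. The divergence between the two joint laws is $n\,\mathbb E_\theta\mathrm{KL}(Q_\theta\|Q_*)$. Data processing, applied to the indicator of the event, shows that it is at least $x\kappa-\log2$. $\square$

**Lemma A.4.** *There is an absolute $h_0>0$ with the following property. For $0<h\le h_0$ there is a density $r_h$, measurable in $h$, whose convolution with the uniform law on $[-h,h]$ is at most $(1+e^{-1/h^2})\phi$.*

*Proof.* Let $h\le1$ and put

$$v(z)=-2h\sum_{l\ge0}\phi'(z+(2l+1)h).$$

This is positive for $z\ge0$, and telescoping gives $(2h)^{-1}\int_{z-h}^{z+h}v=\phi(z)$ for all $z$. Since $\phi'$ is odd, Poisson summation gives

$$|v(z)-v(-z)|=\Big|2h\sum_{l\in\mathbb Z}\phi'(z+(2l+1)h)\Big|\le\epsilon_h:=2\sum_{l\ge1}\frac{\pi l}{h}e^{-\pi^2l^2/(2h^2)} .$$

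The convolution of $v(|\cdot|)$ with the uniform law therefore equals $\phi$ outside $[-h,h]$ and is within $\epsilon_h$ of $\phi$ inside. It is at most $(1+5\epsilon_h)\phi$, and its integral is at least $1-2\epsilon_h$. Normalise $v(|\cdot|)$ to a density and use $\epsilon_h=o(e^{-1/h^2})$. $\square$

We also set $r_0=\phi$.

## B Proofs of the main results

**Proof of Theorem 3.1.** Let $\theta\sim N(0,I_r)$ be independent of all other variables. For a small constant $c_1$, put

$$\delta=\tau\mathscr L^\intercal\theta,\qquad\tau^2=c_1\min\{1/r,\ r/(n\Delta)\}.$$

*Step 1: truncation.* Let $\xi=\mathscr LX$ and $x=\tau\xi\,1\{\|\xi\|^2\le16K^2r\}$. For small $c_1$ we have $\|x\|^2\le1/2$.

The unit sphere of $\mathbb R^r$ has a $1/2$-net of at most $5^r$ points, and $\|\xi\|$ is at most twice the maximum of $u^\intercal\xi$ over the net. Thus $\mathbb E\exp\{\|\xi\|^2/(4K^2)\}\le2\cdot5^r$. Apply the inequality $y\le e^{2y-2r}$, valid for $y>2r$, with $y=\|\xi\|^2/(8K^2)$. This gives

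$$\mathbb E\|\tau\xi-x\|^2\le16K^2\tau^2(5/e^2)^r\le16K^2\tau^2. \tag{B.1}$$

*Step 2: the projection is nearly normal.* With a further independent standard normal $\nu$, define

$$H=(1-\|x\|^2)^{1/2}\nu,\qquad\zeta=\theta^\intercal x+H .$$

The variable $H$ does not depend on $\theta$. For fixed $\theta$, let $f_\theta(\cdot|S)$ be the conditional density of $\zeta$, and $\chi^2_\theta(S)$ its chi-squared distance from $\phi$.

Let $x'$ be a conditionally independent copy of $x$ given $S$, and put $\varrho=x^\intercal x'$, so that $|\varrho|\le1/2$. Write $f_\theta^2$ as an expectation over $(x,x')$ and average over $\theta$. We obtain

$$\mathbb E_\theta f_\theta(z|S)^2=\mathbb E\left[\frac{\exp\{-z^2/(1+\varrho)\}}{2\pi\sqrt{1-\varrho^2}}\;\Big|\;S\right],$$

because the integrand is the standard bivariate normal density with correlation $\varrho$, evaluated at $(z,z)$. Dividing it by $\phi(z)$ and integrating over $z$ gives $1/(1-\varrho)$. Hence

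$$\mathbb E_\theta\chi^2_\theta(S)=\mathbb E\Big[\frac{\varrho}{1-\varrho}\,\Big|\,S\Big]\le\mathbb E[\varrho+2\varrho^2|S].$$

Let $M_x=\mathbb E[xx^\intercal|S]$. Then $\operatorname{tr}M_x\le1/2$ and $\|M_x\|_{\rm op}\le\tau^2\|M\|_{\rm op}$. Moreover,

$$\mathbb E[\varrho|S]=\|\mathbb E[x|S]\|^2\le\|M_x\|_{\rm op},\qquad\mathbb E[\varrho^2|S]=\operatorname{tr}M_x^2\le\tfrac12\|M_x\|_{\rm op}.$$

It follows that $\mathbb E_\theta\chi^2_\theta(S)\le2\tau^2\|M\|_{\rm op}$. Since $\zeta-H-\delta^\intercal X=\theta^\intercal(x-\tau\xi)$, Lemmas A.1 and A.2 and (B.1) give

$$\mathbb E_\theta\mathrm{KL}(Q_\delta\|Q_*)\le\frac{\mathbb E_\theta\mathbb E(T_\delta-T_*)^2}{2s^2}\le C\tau^2\Delta. \tag{B.2}$$

*Step 3: conclusion.* Choose $c_1$ so small that $nC\tau^2\Delta\le r$ and $4rs^2\tau^2\le1$. Put $c_0=e^{-17}$. The density of $\theta$ is at most $(2\pi)^{-r/2}$, so for every $v$,

$$\Pr(\|\theta-v\|^2\le c_0r)\le e^{r/2}\,\mathbb Ee^{-\|\theta-v\|^2/(2c_0)}\le(ec_0)^{r/2}=e^{-8r}. \tag{B.3}$$

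Let $\widehat\theta=(\widehat L-\mathscr L\alpha)/(s\tau)$. By Lemma A.3, the event $\|\widehat\theta-\theta\|^2\le c_0r$ has probability at most $(r+\log2)/(8r)<1/4$. Also $\Pr(\|\theta\|^2>4r)\le1/4$.

Thus for some $\theta$ with $\|\theta\|^2\le4r$, the event $\|\widehat L-\mathscr La_\delta\|^2>c_0s^2\tau^2r$ has $Q_\delta^n$-probability at least $1/2$. For this $\theta$ we have $\|s\delta\|\le1$, so $(Q_\delta,a_\delta)\in\mathcal N(P)$. $\square$

**Proof of Proposition 3.1.** Use the preceding construction with $\mathscr L=I_p$ and $\tau^2=c_1/p$, defining all the $T_\delta$ on one probability space. By (B.2) and Markov's inequality, with probability at least $1/2$ the vector $\theta$ satisfies both $\|\theta\|^2\le4p$ and $\mathbb E(T_\delta-T_*)^2\le C\Delta/p$.

By (B.3), two such vectors are at squared distance more than $c_0p$. For the corresponding $\delta,\delta'$ we have $c\le\|a_\delta-a_{\delta'}\|\le2$ and $\mathbb E(T_\delta-T_{\delta'})^2\le C\Delta/p$.

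By (ii), $\mathbb E\,m(V,T_{\delta'}+a_{\delta'}^\intercal X,g(Z))=0$. Replace $T_{\delta'}$ by $T_\delta$, and use the Lipschitz condition and the Cauchy–Schwarz inequality. This proves the claim with $(Q,a)=(Q_\delta,a_\delta)$ and $a'=a_{\delta'}$. $\square$

**Proof of Proposition 3.2.** Both $m$ and $\partial_um$ are functions of $(S,\eta_2)$, and $\mathbb E[X|S,\eta_2]=\mu$. Gaussian integration by parts, conditionally on $S$, gives

$$\Psi_1=\mathbb E[\mu\,\partial_um^\intercal]=(\sqrt2s)^{-1}\mathbb E[\eta_2\,\mu\,m^\intercal].$$

So $\mathcal I=\Psi_1\Xi^{-1}\Psi_1^\intercal$ is the second moment matrix of the linear projection of $\eta_2\mu/(\sqrt2s)$ on $m$. By Lemma A.1, $\operatorname{tr}\mathcal I\le\mathbb E\|\mu\|^2/(2s^2)\le C\Delta$.

The sandwich matrix is smallest at $\Omega=\Xi^{-1}$. For positive definite $B$ and any $R$ with orthonormal rows, $RB^{-1}R^\intercal\succeq(RBR^\intercal)^{-1}$. Taking $R=(\mathscr L,0)$ and $B=\Psi\Xi^{-1}\Psi^\intercal$ gives $\Sigma_{\mathscr L}\succeq(\mathscr L\mathcal I\mathscr L^\intercal)^{-1}$. The trace of the last matrix is at least $r^2/\operatorname{tr}\mathcal I$. $\square$

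**Proof of Theorem 4.1.** Under $(Q,a)$, put $\varepsilon=Y-T-a^\intercal X-g(Z)$. By (i) and (ii), each of $(W,Z,X)$ and $(W,Z,\varepsilon)$ has the same law as under $P_b$. Define

$$\mathbf x=(\lambda^{-1/2}X^\intercal,\Phi_k^\intercal)^\intercal,\qquad\widehat A=\mathbb E_n[\mathbf h\mathbf x^\intercal],\qquad\widehat G=\mathbb E_n[\mathbf h\mathbf h^\intercal].$$

Both matrices have mean $I_{p+k}$. The sample moments vanish exactly when

$$\widehat A\begin{pmatrix}\sqrt\lambda\,(\widehat\alpha-a)\\ \widehat\beta-\beta\end{pmatrix}=\mathbb E_n[\mathbf h(\varepsilon+\gamma_k(Z))]. \tag{B.4}$$

Neither the law of $\widehat A$ nor the law of the right side depends on $(Q,a)$. The bounds below are therefore uniform.

Let $u=(u_1^\intercal,u_2^\intercal)^\intercal$ and $v$ be unit vectors, and let $u_{1,\mathcal B}$ be the restriction of $u_1$ to $\mathcal B$. Put

$$w_u=\lambda^{-1/2}\|u_{1,\mathcal B}\|+|u_2^\intercal\Phi_k(Z)|,\qquad\bar w=\lambda^{-1/2}+\sqrt{2k}.$$

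Then $w_u\le\bar w$ and $\mathbb Ew_u^2\le2$. Given $(J,Z)$, Khintchine's inequality bounds the $L^{2l}$ norms of $u^\intercal\mathbf h$ and $v^\intercal\mathbf x$ by $\sqrt{2l}\,w_u$ and $\sqrt{2l}\,\bar w$. Hence, for $l\ge2$,

$$\mathbb E|u^\intercal\mathbf h\;v^\intercal\mathbf x|^l\le2(2l)^l\bar w^{2l-2}\le2(2e)^l\,l!\,\bar w^{2l-2}.$$

Bernstein's inequality in its moment form [2, Theorem 2.10] shows that, with probability at least $1-2e^{-z}$,

$$|u^\intercal(\widehat A-I)v|\le C\big(\sqrt{\bar w^2z/n}+\bar w^2z/n\big). \tag{B.5}$$

Take a union bound over two $1/4$-nets, each of size at most $9^{p+k}$. Since $\bar w^2(p+k)=o(n)$, we get $\|\widehat A-I\|_{\rm op}=o_P(1)$. The same argument applies to $\widehat G$.

The right side of (B.4) has mean zero, and $\|\mathbf h\|^2\le p+2k\le3p$. Its mean squared norm is thus at most $3p(1+\|\gamma_k\|^2)/n$. With probability tending to one, (B.4) has a unique solution, and this solution has the stated rates. It lies inside the two diverging balls, so it is the GMM estimator.

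Under $P_b$, the errors are independent of $(W_i,Z_i,X_i)_{i\le n}$. Conditionally on the latter, $\sqrt n(\mathscr L,0)\widehat A^{-1}\mathbb E_n[\mathbf h\varepsilon]$ is centred normal with covariance

$$(\mathscr L,0)\widehat A^{-1}\widehat G(\widehat A^{-1})^\intercal(\mathscr L,0)^\intercal\to_PI_r .$$

Finally, $\sqrt n\,\|\mathbb E_n[\mathbf h\gamma_k]\|=O_P(\sqrt p\,\|\gamma_k\|)=o_P(1)$. $\square$

**Proof of Theorem 5.1.** By Lemma A.1, some $j\in\mathcal J$ has $\mathbb E\mu_j^2\le C\Delta/N$. Let $\tau=c_1\min\{1/\log n,\sqrt{N/(n\Delta)}\}$, and put

$$\bar X=X^{(j)}1\{|X^{(j)}|\le\tau^{-1/2}\},\qquad D=\bar X-\mathbb E[\bar X|S].$$

The variable $X^{(j)}-D$ is $\mu_j$ plus the conditionally centred version of $X^{(j)}-\bar X$. Assumption 2.1(a) therefore gives

$$\mathbb E(X^{(j)}-D)^2\le C\Delta/N+Ce^{-c/\tau}. \tag{B.6}$$

We next write $D$ as a difference of two equally distributed variables. The device is classical; compare Rubin and Sellke [12].

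Given $S$ and $D\ne0$, draw a partner from the conditional law of $D$ on the opposite side of zero, weighted by absolute value. Denote the pair formed by $D$ and its partner by $\{-y,y'\}$, with $y,y'>0$. Then $y+y'\le2\tau^{-1/2}$. Since $\mathbb E[D|S]=0$, the two weighted laws have the same normalising constant, and so

$$\Pr(D=y'\mid S,y,y')=y/(y+y').$$

Draw $A$ uniformly from $(0,y)$ if $D=y'$, and from $(y,y+y')$ if $D=-y$. Given $(S,y,y')$, both $A$ and $A+D$ are uniform on $(0,y+y')$. If $D=0$, set $y=y'=A=0$.

Put $h=\tau(y+y')/2\le\sqrt\tau$, which is at most $h_0$ for small $c_1$. Given all previous variables, draw $R$ from $r_h$, and let $H=R+\tau A-h$. By Lemma A.4, both $H$ and $H+\tau D$ have conditional densities given $S$ that are at most $(1+e^{-1/\tau})\phi$. Their chi-squared distances from $\phi$ are thus at most $e^{-1/\tau}$.

Apply Lemma A.2 with $(\delta,\zeta)=(0,H)$ and with $(\delta,\zeta)=(\tau\iota_j,H+\tau D)$. Call the resulting laws $Q_0$ and $Q_1$, so that $\rho=s\tau$. By (B.6), for small $c_1$ and $i=0,1$,

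$$n\,\mathrm{KL}(Q_i\|Q_*)\le Cne^{-c/\tau}+Cn\tau^2\Delta/N\le1/32 .$$

Pinsker's inequality places each $Q_i^n$ within total variation distance $1/8$ of $Q_*^n$. They are therefore within $1/4$ of each other. $\square$

**Proof of Theorem 5.2.** (i) We have $\Delta\le1+p\log2\le2p$. If $t>n$, the claim therefore follows from the case $t=n$. If $t\ge e^{-64}p$, it follows from Theorem 3.1 with $\mathscr L$ selecting $t$ coordinates. Assume from now on that $t\le n$ and $t<e^{-64}p$.

Let $j_1,\dots,j_t$ be uniform on $\{1,\dots,p\}$ and $\omega_1,\dots,\omega_t$ be random signs, all independent. Put

$$\delta=\tau\sum_{l=1}^t\omega_l\iota_{j_l},\qquad\tau^2=c_1\min\Big\{\frac1{t\log n},\frac{p\log(p/t)}{n\Delta}\Big\}.$$

*Step 1: the noise.* Let $h=2\tau\sqrt{2t}$ and $\kappa=(1+e^{-1/h^2})^t$. For small $c_1$ we have $h\le h_0$ and $\kappa\le1+1/(2n)$.

A uniform variable on $[-h,h]$ is the sum of a random sign times $h/2$ and an independent uniform variable on $[-h/2,h/2]$. Let $y_1,\dots,y_t$ be independent random signs with sum $\Sigma$. Apply Lemma A.4 to $t$ independent copies, add them, and divide by $\sqrt{2t}$. We obtain a variable $R$, independent of the signs, such that $R+\tau\Sigma$ has density at most $\kappa$ times that of $N(0,1/2)$.

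Let $H=R+\nu/\sqrt2$, with $\nu$ an independent standard normal, and take $H$ independent of $(S,X,\delta)$. Write $f_H$ for its density. The density $\bar f$ of $H+\tau\Sigma$ satisfies $\bar f\le\kappa\phi$.

*Step 2: the divergence.* Expand in products of the signs:

$$f_H(z-\tau\Sigma)=\sum_{A\subseteq\{1,\dots,t\}}F_A(z)\prod_{l\in A}y_l,\qquad F_\emptyset=\bar f .$$

The sum $\sum_{A\ne\emptyset}\int F_A^2/\bar f$ is the mean chi-squared distance of $f_H(\cdot-\tau\Sigma)$ from its mixture $\bar f$. By data processing, it can only increase if $R$ is removed. By Jensen's inequality, the mixture of the $N(\tau\Sigma,1/2)$ densities is at least $e^{-\tau^2t}$ times the $N(0,1/2)$ density. Hence

$$\sum_{A\ne\emptyset}\int\frac{F_A^2}{\bar f}\le e^{\tau^2t}\,\mathbb Ee^{2\tau^2\Sigma^2}-1\le\frac{e^{\tau^2t}}{\sqrt{1-4\tau^2t}}-1\le C\tau^2t. \tag{B.7}$$

Take $\zeta=H+\delta^\intercal X$ in Lemma A.2. Its conditional density is obtained by putting $y_l=\omega_lX^{(j_l)}$ in the expansion and taking expectations given $S$.

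Let $X'$ be a conditionally independent copy of $X$, and $\varrho=X^\intercal X'/p$. Square the density. Averaging over the $\omega_l$ removes the cross terms, and averaging over the $j_l$ then gives

$$\mathbb E_\delta\chi^2(S)=\int\frac{\bar f^2}{\phi}-1+\sum_{A\ne\emptyset}\mathbb E[\varrho^{|A|}|S]\int\frac{F_A^2}{\phi}.$$

Here $|\varrho|\le1$, $\mathbb E[\varrho|S]=\|\mu\|^2/p$ and $\mathbb E[\varrho^2|S]=\operatorname{tr}M^2/p^2$. Since $\operatorname{tr}M=p$, each conditional moment in the sum is at most $\|M\|_{\rm op}/p$. Use $1/\phi\le\kappa/\bar f$, (B.7), and Lemmas A.1 and A.2. For small $c_1$ they give

$$n\,\mathbb E_\delta\mathrm{KL}(Q_\delta\|Q_*)\le2n(\kappa-1)+\frac{Cn\tau^2t\Delta}{p}\le1+\frac t{32}\log\frac pt. \tag{B.8}$$

*Step 3: small balls.* Fix $v$, and let $\mathcal J=\{j:|v_j|>\tau/2\}$. Suppose that $\|\delta-v\|^2\le\tau^2t/16$. Then $|\delta_j-v_j|\ge\tau/2$ for at most $t/4$ coordinates, and so $|\mathcal J|\le5t/4$.

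Call draw $l$ *old* if $j_l\in\mathcal J\cup\{j_1,\dots,j_{l-1}\}$. Given the earlier draws, this has probability at most $9t/(4p)$. If $N$ draws are old, at least $t-2N$ coordinates outside $\mathcal J$ are drawn exactly once, and each of them has $|\delta_j-v_j|\ge\tau/2$. Thus $N\ge3t/8$. A union bound gives

$$\Pr(\|\delta-v\|^2\le\tau^2t/16)\le2^t\{9t/(4p)\}^{3t/8}\le(t/p)^{t/4}.$$

By Lemma A.3, (B.8) and $\log(p/t)>64$, the event $\|\widehat a-a_\delta\|^2\le s^2\tau^2t/16$ has probability below $1/4$. Since $\mathbb E\|\delta\|^2=\tau^2t$, we also have $\Pr(\|s\delta\|>1)\le1/4$ for small $c_1$. The claim follows as in the proof of Theorem 3.1.

(ii) Let $\bar a=\lambda^{-1/2}\mathbb E_n[\psi(Y-T)]$. Then

$$\bar a-a=\big(\lambda^{-1/2}\mathbb E_n[\psi X^\intercal]-I_p\big)a+\lambda^{-1/2}\mathbb E_n[\psi\,(g(Z)+\varepsilon)].$$

Each term has mean zero, and its law is determined by $a$ and $P_b$. Since $\|a\|\le1$ and $|g|\le1$, the argument for (B.5) applies to its inner product with any unit vector, with $\bar w=\lambda^{-1/2}$.

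Take a $1/2$-net of the unit sphere on each support of size $\min(2t,p)$. The nets contain at most $\exp\{Ct\log(ep/t)\}$ points in all. Hence the supremum of $u^\intercal(\bar a-a)$ over $2t$-sparse unit vectors is $O_P(\{t\log(ep/t)/(n\lambda)\}^{1/2})$.

As $\widehat a$ is a closest $t$-sparse vector to $\bar a$, we have $\|\widehat a-a\|^2\le2(\bar a-a)^\intercal(\widehat a-a)$. So $\|\widehat a-a\|$ is at most twice this supremum. $\square$
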